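\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xt}{x_{\mathrm t}}
\newcommand{\yt}{y_{\mathrm t}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmax}{argmax}

\begin{document}

\title{Sharp Convergence Conditions for the Iterative Bayesian Robbins--Monro Sequence with Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

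\begin{abstract}
The iterative Bayesian Robbins--Monro (IBRM) sequence of Liu, Ma and Goetz searches for the root of a noisy function by maximising a repeatedly updated prior. Its convergence is known for normal priors and for positive priors with a bounded logarithmic derivative. We admit every bounded upper semicontinuous prior whose support contains the root. In one dimension, we find the critical step size for each prior and each increasing function of at most linear growth. It depends on the prior only through the gaps in its support. In higher dimensions, with step size $s$ and symmetric Jacobians strictly between $m$ and $M$, the sequence finds the root almost surely for all priors and all such functions if and only if $2sm\ge1$ and $\sqrt{2sM-1}-\sqrt{2sm-1}\le2$. Inside this region, the mean squared error after $i$ steps is $\mathcal O(1/i)$ plus an explicit prior term, with a constant independent of the dimension and the prior. Finally, among priors with normal or heavier tails, exactly those with convex support need no restriction on the step size, and the tail exponent is sharp.
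\end{abstract}

\section{Introduction}

Many calibration and estimation tasks ask for the input $\xt$ at which an unknown function $f$ takes a prescribed value $\yt$, while an experiment at $x_i$ returns only $y_i=f(x_i)+\varepsilon_i$ with a random error $\varepsilon_i$. The Robbins--Monro sequence \cite{RM}
\[
x_{i+1}=x_i-s_i(y_i-\yt)
\]
solves this problem without a model of $f$. For increasing $f$ of at most linear growth, it converges almost surely (a.s.) when $\sum s_i=\infty$ and $\sum s_i^2<\infty$ \cite{Blum,RS}. With suitable steps of order $1/i$, its error is of order $i^{-1/2}$ \cite{Sacks}.

Earlier experiments often supply a prior distribution $P$ for $\xt$. Liu, Ma and Goetz first multiplied $P$ by a normal density centred at the next Robbins--Monro point \cite{LMG24}. They then proposed to keep all past factors \cite{LMG25}, which gives the iterative Bayesian Robbins--Monro (IBRM) sequence
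\begin{equation}\label{ibrm}
x_{i+1}\in\argmax_{x\in\R^q}\Bigl(P(x)\prod_{k=1}^i\mathcal N\Bigl(x\,\Big|\,x_k-s(y_k-\yt),\frac{c^2}{k^2}I\Bigr)\Bigr)
\end{equation}
with a constant step size $s>0$ and a spread $c>0$. Their main result \cite[Theorems 3.4 and 4.1]{LMG25} is a.s.\ convergence when $P$ is positive and differentiable with $\nabla P/P$ bounded, and $\nabla f$ is symmetric with eigenvalues between two positive constants $m$ and $M$. They also treat normal priors in one dimension and compare the long-run rate with that of the standard sequence.

These hypotheses exclude uniform and truncated priors, histograms and priors on a grid. Under them, the prior moves the maximiser by only $\mathcal O(i^{-3})$. A general prior can move it by a distance that never decays. We determine when the root is found nevertheless, given the necessary condition that it lies in the support of $P$.

\begin{enumerate}
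\item In one dimension, the only obstacle is a gap in the support. The sequence converges to $\xt$ if every gap is shorter than $2s|f(b)-\yt|$, where $b$ is its endpoint farther from $\xt$. Any longer gap can trap it (Theorem~\ref{one}).
\item In dimension $q\ge2$, it converges for all priors and all functions in the class of \cite{LMG25} if and only if
\begin{equation}\label{region}
2sm\ge1\qquad\text{and}\qquad\sqrt{2sM-1}-\sqrt{2sm-1}\le2
\end{equation}
(Theorem~\ref{univ}). When both inequalities are strict, a dimension-free bound on the mean squared error holds at every step (Theorem~\ref{rate}).
\item Priors with convex support and normal or heavier tails allow every step size. This contains the main result of \cite{LMG25}. Convexity is necessary, and the tail exponent cannot be increased (Theorems~\ref{convex} and~\ref{tails}).
\end{enumerate}

We analyse \eqref{ibrm} as a stochastic iteration for Robinson's normal map \cite{Robinson}. Qiu, Jiang and Milzarek \cite{QJM} prove convergence of such an iteration for a convex regulariser and a fixed proximal parameter. Here the regulariser $-\ln P$ need not be convex, and the parameter tends to zero. The related dual averaging method \cite{Nesterov} has a detailed theory for convex constraints \cite{DR} and has been studied with nonconvex regularisers for network quantisation \cite{Dockhorn}. For arbitrary closed sets, the closest results we know concern deterministic projected gradient descent \cite{ORS,TAG}. They use the fact that a projection at most doubles the distance to a point of the set. In our setting that argument requires $\|I-s\nabla f\|<1/2$, hence $M/m\le3$, whereas \eqref{region} can be met exactly when $M/m\le3+2\sqrt2$.

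Section~\ref{dev} rewrites the sequence as a recursion and collects four lemmas. Sections~\ref{onedim} and~\ref{multi} treat convergence and its rate in one and in several dimensions. Section~\ref{app} draws consequences for threshold estimation, and Section~\ref{con} concludes.

\section{Sequence development}\label{dev}

\begin{assumption}\label{aprior}
The prior $P:\R^q\to[0,\infty)$ is bounded, upper semicontinuous and not identically zero. It may be a density, a probability mass function or an improper prior.
\end{assumption}

\begin{assumption}\label{anoise}
The start $x_1$ is deterministic. For a filtration $(\cF_i)$, the point $x_i$ is $\cF_i$-measurable, $\varepsilon_i$ is $\cF_{i+1}$-measurable, $E[\varepsilon_i\mid\cF_i]=0$ and $E[\|\varepsilon_i\|^2\mid\cF_i]\le d^2$. Subject to this, ties in \eqref{ibrm} are broken arbitrarily.
\end{assumption}

\begin{assumption}\label{af}
The function $f:\R^q\to\R^q$ is continuous, $f(\xt)=\yt$, and $\|f(x)\|/(1+\|x\|)$ is bounded.
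\end{assumption}

\textbf{Assumptions \ref{aprior}--\ref{af} are in force throughout the paper.}

\begin{definition}
For $0<m<M$, the class $\cC(m,M)$ consists of the continuously differentiable $f$ with symmetric Jacobian and $mI\prec\nabla f\prec MI$ everywhere, as in \cite[Assumption 8]{LMG25}. The noise has \emph{full range} if each $\varepsilon_i$ is independent of $\cF_i$ and its law has support $\R^q$. Independent normal noise is an example.
\end{definition}

\begin{notation}
Norms are Euclidean, $e_1,e_2$ are the first coordinate vectors, and $C$ denotes constants that may change from line to line. In proofs we translate so that $\xt=\yt=0$, unless stated otherwise. The support $S$ is the closure of $\{P>0\}$, and $\Pi(z)$ is the set of points of $S$ nearest to $z$. We write
\[
T(x)=x-s(f(x)-\yt),\qquad V(x)=\ln\frac{\sup P}{P(x)}\in[0,\infty],
\]
\[
r(z,\lambda)=\min_u\bigl(\|u-z\|^2+2\lambda V(u)\bigr)^{1/2}\qquad(\lambda>0).
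\]
The set $\cM(z,\lambda)$ of minimisers is nonempty because $V$ is nonnegative and lower semicontinuous.
\end{notation}

Put $W_i=\sum_{k<i}k^2$ and
\[
a_i=\frac{i^2}{W_{i+1}}=\frac{6i}{(i+1)(2i+1)}.
\]
The $a_i$ decrease, $a_i\le3/i$, $a_i=3/i+\mathcal O(i^{-2})$ and $1-a_i=W_i/W_{i+1}$. For $i\ge2$, the product of the first $i-1$ normal factors in \eqref{ibrm} has centre $z_i=W_i^{-1}\sum_{k<i}k^2(T(x_k)-s\varepsilon_k)$ and variance $\lambda_i=c^2/W_i$. Therefore
\begin{equation}\label{rec}
x_i\in\cM(z_i,\lambda_i),\qquad z_{i+1}=z_i+a_i\bigl(T(x_i)-z_i-s\varepsilon_i\bigr),\qquad\lambda_{i+1}=(1-a_i)\lambda_i .
\end{equation}
The centre is also used in \cite{LMG25}, where the part $x_i-z_i$ of its drift is negligible. With $z_1=x_1$, summation gives, for $1\le N<i$,
\begin{equation}\label{avg}
z_i=\frac1{W_i}\Bigl(W_Nz_N+\sum_{k=N}^{i-1}k^2T(x_k)\Bigr)-s\bar\varepsilon_{N,i},\qquad
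\bar\varepsilon_{N,i}=\frac1{W_i}\sum_{k=N}^{i-1}k^2\varepsilon_k .
\end{equation}
Since $x_i\in S$ for $i\ge2$, convergence to $\xt$ is possible only if $\xt\in S$.

\begin{lemma}\label{loc}
\begin{enumerate}
\item[(a)] As $\lambda\downarrow0$, $r(z,\lambda)$ decreases to $\dist(z,S)$, uniformly on compact sets.
\item[(b)] If $x\in\cM(z,\lambda)$, then $V(x)<\infty$ and $\|x-z\|\le r(z,\lambda)\le\|z-p\|+r(p,\lambda)$ for all $p$. In particular, $\|x\|\le2\|z\|+r(0,\lambda)$.
\item[(c)] If $\tilde z_j\to z$, $\tilde\lambda_j\to0$ and $\tilde x_j\in\cM(\tilde z_j,\tilde\lambda_j)$, then $(\tilde x_j)$ is bounded and its limit points lie in $\Pi(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $r(\cdot,\lambda)$ is a finite infimum of $1$-Lipschitz functions, so it is $1$-Lipschitz. This gives (b). Exchanging the infima over $\lambda$ and over $u\in\{V<\infty\}$ gives the limit in (a), and Dini's theorem gives uniformity. For (c), note that $\tilde x_j\in S$ and $\|\tilde x_j-\tilde z_j\|\le r(\tilde z_j,\tilde\lambda_j)\to\dist(z,S)$.
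\end{proof}

\begin{lemma}\label{noise}
Almost surely, $\sum a_k\varepsilon_k$ converges and $\bar\varepsilon_{N,i}\to0$ as $i\to\infty$ for each $N$. Moreover, $E\sup_i\|\bar\varepsilon_{N,i}\|^2\le16d^2\sum_{k\ge N}a_k^2$.
\end{lemma}

\begin{proof}
The partial sums of the series form an $L^2$-bounded martingale. Since $k^2=W_{k+1}a_k$, Kronecker's lemma gives the limit, and summation by parts gives $\|\bar\varepsilon_{N,i}\|\le2\sup_j\|\sum_{k=N}^ja_k\varepsilon_k\|$. Doob's inequality completes the proof.
\end{proof}

The next two lemmas give a criterion for convergence and a criterion for trapping.

\begin{lemma}\label{drift}
Let $\xt=0\in S$. Let $\Psi$ have a Lipschitz gradient and satisfy $C^{-1}\|z\|^2\le\Psi(z)\le C\|z\|^2$. Suppose that for each $\eta>0$ there are $\delta,\lambda_0>0$ such that
\[
\ip{\nabla\Psi(z)}{T(x)-z}\le-\delta\qquad\text{whenever }\|z\|\ge\eta,\ \lambda\le\lambda_0,\ x\in\cM(z,\lambda).
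\]
Then $x_i\to0$ a.s.
\end{lemma}

\begin{proof}
We use the Robbins--Siegmund theorem \cite{RS}: if nonnegative adapted variables satisfy $E[U_{i+1}\mid\cF_i]\le(1+\beta_i)U_i+\beta_i-\gamma_i$ with $\sum\beta_i<\infty$, then a.s.\ $U_i$ converges and $\sum\gamma_i<\infty$.

Fix $\theta>0$. Choose a smooth $\varphi$ with $\varphi=0$ on $[0,\theta]$, $\varphi'>0$ on $(\theta,\infty)$ and $\varphi'=1$ on $[2\theta,\infty)$. Then $U=\varphi\circ\Psi$ has a Lipschitz gradient, and $\|z\|^2\le C(1+U(z))$. Lemma~\ref{loc}(b) gives $\|T(x_i)-z_i\|\le C(1+\|z_i\|)$. Hence, for some $\delta>0$ and all $i$ beyond a deterministic index,
\[
E[U(z_{i+1})\mid\cF_i]\le U(z_i)-\delta a_i\varphi'(\Psi(z_i))+Ca_i^2(1+U(z_i)).
\]
So a.s.\ $U(z_i)$ converges and $\sum a_i\varphi'(\Psi(z_i))<\infty$. As $\sum a_i=\infty$, the limit is zero, and $\limsup\Psi(z_i)\le\theta$. Letting $\theta\downarrow0$ gives $z_i\to0$, and Lemma~\ref{loc}(c) gives $x_i\to0$.
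\end{proof}

\begin{lemma}\label{trap}
Suppose that $\Pi(z^*)=\{p^*\}$, and that $T(p)=z^*$ for all $p\in\Pi(z)$ and all $z$ in a closed ball $B$ of radius $\eta>0$ about $z^*$. If the noise has full range, then $x_i\to p^*$ with positive probability, from every start.
\end{lemma}

\begin{proof}
By Lemma~\ref{loc}(c) and compactness,
\[
\theta_i=\sup\{\|T(x)-z^*\|:z\in B,\ x\in\cM(z,\lambda_i)\}\to0 .
\]
By Lemma~\ref{noise}, we can choose $N\ge2$ such that $\theta_i\le\eta/2$ for $i\ge N$ and the event $\{s\sup_i\|\bar\varepsilon_{N,i}\|\le\eta/2\}$ has positive probability. It is independent of $\{\|z_N-z^*\|\le\eta/2\}$, which has positive probability because of the full range of $\varepsilon_{N-1}$. On the intersection, \eqref{avg} and induction give $z_i\in B$ for all $i\ge N$. Thus $T(x_i)\to z^*$. Then $z_i\to z^*$ a.s.\ on this event by \eqref{avg}, and $x_i\to p^*$ by Lemma~\ref{loc}(c).
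\end{proof}

\section{One-dimensional sequence with an arbitrary prior}\label{onedim}

\subsection{Convergence analysis}

\begin{definition}
Let $q=1$ and $\xt\in S$. A \emph{gap} $G$ is a bounded connected component of $\R\setminus S$. We write $|G|$ for its length and $b_G$ for its endpoint farther from $\xt$.
\end{definition}

\begin{theorem}\label{one}
Let $q=1$, let $f$ be nondecreasing, and let $\xt\in S$ be the only solution of $f(x)=\yt$.
\begin{enumerate}
\item[(i)] If $|G|<2s|f(b_G)-\yt|$ for every gap $G$, then $x_i\to\xt$ a.s.
\item[(ii)] If $|G|>2s|f(b_G)-\yt|$ for some gap $G$ and the noise has full range, then $x_i\to b_G\ne\xt$ with positive probability, from every start.
\end{enumerate}
In particular, if $S$ is an interval, then $x_i\to\xt$ a.s.\ for all $s,c>0$.
\end{theorem}

\begin{proof}
For (ii), the point $z^*=T(b_G)$ lies strictly between $b_G$ and the midpoint of $G$. Hence $\Pi(z)=\{b_G\}$ for all $z$ near $z^*$, and Lemma~\ref{trap} applies.

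For (i), fix a path on which the limits of Lemma~\ref{noise} hold. By symmetry and Lemma~\ref{loc}(c), it suffices to prove $\limsup z_i\le0$. Write $g_i=T(x_i)-z_i$, so that $|g_i|\le C(1+|z_i|)$.

\emph{Step 1: the drift points to the root.} Let $z>0$ and $p\in\Pi(z)$. Since $0\in S$, we have $p\ge0$. If $p=0$, then $T(p)=0<z$. If $0<p\le z$, then $T(p)<p\le z$. If $p>z$, then $z$ lies in a gap $G$ with $b_G=p$, and
\[
z\ge p-|G|/2>p-sf(p)=T(p).
\]
So $T(p)<z$ in all cases. By Lemma~\ref{loc}(c) and compactness, for each $[\alpha,\beta]\subset(0,\infty)$ there is $\delta>0$ such that
\begin{equation}\label{neg}
g_i\le-\delta\qquad\text{whenever $i$ is large and }z_i\in[\alpha,\beta].
\end{equation}

\emph{Step 2: either $\limsup z_i\le0$ or $z_i\to\infty$.} This is a crossing argument of the kind used in \cite{Blum}. Let $0<\alpha<\beta$ and $j<n$. Suppose that $z_j\le\alpha$ and $z_k\in[\alpha,\beta]$ for $j<k<n$. For large $j$ the map $t\mapsto t+Ca_j(1+|t|)$ is increasing, so \eqref{rec} and \eqref{neg} give
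\[
z_n\le\alpha+Ca_j(1+\alpha)+s\Bigl|\sum_{k=j}^{n-1}a_k\varepsilon_k\Bigr|<\beta .
\]
Thus $(z_i)$ crosses $[\alpha,\beta]$ upwards only finitely often. If $\limsup z_i>0$, it follows that $z_i$ has a limit in $(0,\infty]$. A finite limit contradicts \eqref{neg}, because $\sum a_i=\infty$.

\emph{Step 3: no escape to infinity.} We show that each new record of $(x_i)$ would have to raise the value of the prior, which is bounded. Suppose that $z_i\to\infty$. For each $p\in S$, Lemma~\ref{loc}(b) gives $x_i\ge p-r(p,\lambda_i)$ once $z_i\ge p$, so $\liminf x_i\ge p$. In particular $(x_i)$ is bounded below. By \eqref{avg} it is unbounded, so $X_i=\max_{2\le k<i}x_k\to\infty$, and $S$ contains a point $p>0$. Hence $\liminf f(x_i)\ge f(p)>0$. Now \eqref{avg} with $N=1$ gives
\[
z_i\le X_i-\delta\qquad\text{for large $i$, where }\delta=sf(p)/2 .
\]
If $x_i>X_i$ for such an $i$, the minimality of $x_i$ implies
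\[
\lambda_i\bigl(V(X_i)-V(x_i)\bigr)\ge\tfrac12(x_i-z_i)^2-\tfrac12(X_i-z_i)^2\ge\delta(x_i-X_i).
\]
As $\lambda_i\le c^2$, the sequence $c^2V(X_i)+\delta X_i$ is eventually nonincreasing. Its terms are finite and $V\ge0$, which contradicts $X_i\to\infty$.
\end{proof}

\begin{remark}
The critical step size is therefore
\[
s_*=\sup_G\frac{|G|}{2|f(b_G)-\yt|},
\]
with $s_*=0$ if there is no gap. Under noise of full range, the root is found a.s.\ for $s>s_*$ and is missed with positive probability for $s<s_*$. The spread $c$, the smoothness of $P$ and its tails play no role.
\end{remark}

\subsection{Convergence rate analysis}

Theorems 3.6 and 4.2 of \cite{LMG25} compare the long-run rates of the IBRM and the standard sequence. We compare their paths, and ask only that the prior be bounded below near the root. The statement and proof hold in every dimension.

\begin{theorem}\label{couple}
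Let $f$ be Lipschitz with $\ip{f(x)-f(x')}{x-x'}\ge m\|x-x'\|^2$ for some $m>0$ and all $x,x'$. Let $P$ be bounded away from zero near $\xt$. Let
\[
x^{\mathrm r}_{i+1}=x^{\mathrm r}_i-sa_i\bigl(f(x_i^{\mathrm r})+\varepsilon_i-\yt\bigr)
\]
be the standard sequence driven by the same noise. Almost surely on $\{x_i\to\xt\}$,
\[
\|x_i-x_i^{\mathrm r}\|=\begin{cases}\mathcal O(i^{-3sm})&\text{if }2sm<1,\\ \mathcal O(i^{-3/2}\ln i)&\text{if }2sm=1,\\ \mathcal O(i^{-3/2})&\text{if }2sm>1.\end{cases}
\]
\end{theorem}

\begin{proof}
On this event $z_i\to0$ by \eqref{avg}, so $V(z_i)$ is eventually bounded and $\|x_i-z_i\|\le(2\lambda_iV(z_i))^{1/2}=\mathcal O(i^{-3/2})$. By \eqref{rec}, the difference $\Delta_i=z_i-x_i^{\mathrm r}$ satisfies
\[
\Delta_{i+1}=\Delta_i-sa_i\bigl(f(z_i)-f(x_i^{\mathrm r})\bigr)+a_i\bigl(T(x_i)-T(z_i)\bigr).
\]
The first two terms together have squared norm at most $(1-2sma_i+Ca_i^2)\|\Delta_i\|^2$. Hence
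\[
\|\Delta_{i+1}\|\le\bigl(1-3sm/i+\mathcal O(i^{-2})\bigr)\|\Delta_i\|+\mathcal O(i^{-5/2}).
\]
Iteration gives $\|\Delta_i\|=\mathcal O\bigl(i^{-3sm}\sum_{k\le i}k^{3sm-5/2}\bigr)$, which yields the three cases.
\end{proof}

\begin{remark}
If $6sm>1$, the difference is $o(i^{-1/2})$. When $x_i\to\xt$ a.s., the central limit theorem for the standard sequence \cite{Sacks} then carries over with the same variance.
\end{remark}

\section{Multi-dimensional sequence with an arbitrary prior}\label{multi}

\subsection{Convergence analysis}

We first ask which step sizes work for all priors. For comparison, the statement includes $q=1$.

\begin{theorem}\label{univ}
Fix $q\ge1$, $0<m<M$ and $s,c>0$. Call $s$ \emph{admissible} if $q=1$ and $2sm\ge1$, or if $q\ge2$ and \eqref{region} holds.
\begin{enumerate}
\item[(i)] If $s$ is admissible, then $x_i\to\xt$ a.s.\ for every $f\in\cC(m,M)$, every prior with $\xt\in S$ and every start.
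\item[(ii)] Otherwise there is $f\in\cC(m,M)$ with the following property. For all $d\ge0$ and $\delta>0$, there are a start and a smooth, compactly supported prior density with a global maximum at $\xt$ such that
\[
\Pr\bigl(\|x_i-\xt\|\ge1\text{ for all }i\bigr)\ge1-\delta
\]
for every noise satisfying Assumption~\ref{anoise}. The probability is $1$ if $\|\varepsilon_i\|\le d$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
If $q=1$, then $2s|f(b_G)|>2sm|b_G|\ge|G|$ for each gap, and Theorem~\ref{one} applies.

Let $q\ge2$ and $w=1+\sqrt{2sm-1}$. By \eqref{region}, $(w-1)^2\le2sm-1$ and $2sM-1\le(w+1)^2$. Equivalently,
\begin{equation}\label{window}
1+\tfrac12w^2-w\le sm,\qquad sM\le1+\tfrac12w^2+w .
\end{equation}
Define
\[
R(x)=T(x)+\tfrac12w^2x=(1+\tfrac12w^2)x-sf(x),\qquad H(z,x)=\ip zx-\tfrac12\|x\|^2 .
\]
We have $f(x)=(\int_0^1\nabla f(tx)\,dt)\,x$, and this matrix is symmetric with spectrum in $(m,M)$. So $\|R(x)\|<w\|x\|$ for $x\ne0$. Expanding the definitions gives
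\begin{equation}\label{key}
\ip z{T(x)-z}+\tfrac12w^2H(z,x)=\ip z{R(x)}-\|z\|^2-\tfrac14w^2\|x\|^2 .
\end{equation}
Since $w\|z\|\|x\|\le\|z\|^2+w^2\|x\|^2/4$, the right-hand side is negative unless $x=z=0$.

We verify the hypothesis of Lemma~\ref{drift} for $\Psi(z)=\|z\|^2/2$. If it fails, there are $\eta>0$, $\|\tilde z_j\|\ge\eta$, $\tilde\lambda_j\to0$ and $\tilde x_j\in\cM(\tilde z_j,\tilde\lambda_j)$ with
\begin{equation}\label{fail}
\liminf_j\ip{\tilde z_j}{T(\tilde x_j)-\tilde z_j}\ge0 .
\end{equation}
Suppose first that $(\tilde z_j)$ has a bounded subsequence. By Lemma~\ref{loc}(c), we obtain $z\ne0$ and $p\in\Pi(z)$ with $\ip z{T(p)-z}\ge0$. Since $0\in S$, also $H(z,p)=\frac12(\|z\|^2-\|z-p\|^2)\ge0$. This contradicts \eqref{key}.

Otherwise $\|\tilde z_j\|\to\infty$. By Lemma~\ref{loc}(b), we may assume that $\tilde z_j/\|\tilde z_j\|\to n$ and $\tilde x_j/\|\tilde z_j\|\to\xi$, where $\|\xi-n\|\le1=\|n\|$. Equations \eqref{key} and \eqref{fail} give $\limsup H(\tilde z_j,\tilde x_j)\le0$. For every $u$ with $V(u)<\infty$, minimality gives
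\[
H(\tilde z_j,\tilde x_j)\ge H(\tilde z_j,u)-\tilde\lambda_jV(u),
\]
and therefore $\ip nu\le0$. This applies to each $u=\tilde x_k$, so $\ip n\xi\le0$. Then $\|\xi\|^2\le2\ip n\xi\le0$, so $\xi=0$ and $T(\tilde x_j)=o(\|\tilde z_j\|)$. This contradicts \eqref{fail}.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: the function.} We construct $f\in\cC(m,M)$, an angle $\theta\in[0,\pi/2)$ and constants $\tau,C_0$ such that, with $p_\pm=\cos\theta\,e_1\pm\sin\theta\,e_2$,
\begin{equation}\label{push}
\tau\cos\theta>\tfrac12,\qquad\ip{T(x)}{e_1}\ge L\tau-C_0\quad\text{whenever }L>0,\ \|x-Lp_\pm\|\le1 .
\end{equation}
If $2sm<1$, choose $m'\in(m,M)$ with $2sm'<1$, and take $f(x)=m'x$, $\theta=0$ and $\tau=1-sm'$. Here $p_\pm=e_1$, so this case includes $q=1$.

In the remaining case $q\ge2$, and we can choose $m<m'<M'<M$ such that $\alpha=\sqrt{2sm'-1}$ and $\beta=\sqrt{2sM'-1}$ satisfy $\beta-\alpha>2$. Set
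\[
g=\frac{s(M'+m')}2-1=\frac{\alpha^2+\beta^2-2}4,\qquad\rho=\frac{s(M'-m')}2=\frac{\beta^2-\alpha^2}4 .
\]
Both are positive, and
\[
2g-\rho=\frac{3\alpha^2+\beta^2-4}4>0,\qquad\rho^2-2g=\frac{((\beta-\alpha)^2-4)((\beta+\alpha)^2-4)}{16}>0 .
\]
Define $\theta\in(0,\pi/2)$ by $\cos\theta=\rho/(2g)$, and let $\tau=\rho/2$. Then $\tau\cos\theta=\rho^2/(4g)>1/2$.

Let $\pi_0$ be the projection onto the convex cone $\{x:|\ip x{e_2}|\le\ip x{e_1}\tan(\theta/2)\}$, and put $f_0(x)=M'x-(M'-m')\pi_0(x)$. This map is Lipschitz and positively homogeneous, and
\[
x-sf_0(x)=-gx+\rho\,(2\pi_0(x)-x).
\]
Since $\pi_0(p_\pm)=(p_\pm+e_1)/2$, we get $p_\pm-sf_0(p_\pm)=\rho e_1-gp_\pm$, whose first coordinate is $\tau$.

The map $\pi_0$ is the $1$-Lipschitz gradient of a convex function. Hence, for a smooth compactly supported probability density $\phi$, the function $f=f_0*\phi-(f_0*\phi)(0)$ has a symmetric Jacobian with spectrum in $[m',M']$. So $f\in\cC(m,M)$ and $f(0)=0$. As $f-f_0$ is bounded, \eqref{push} follows.

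\emph{Step 2: the prior.} By Lemma~\ref{noise}, there is $D\ge d$, depending only on $d$ and $\delta$, such that the event $\{\sup_i\|\bar\varepsilon_{1,i}\|\le D\}$ has probability at least $1-\delta$. It is certain if $\|\varepsilon_i\|\le d$ for all $i$. Take $L$ so large that
\[
(L\tau-C_0-sD)\cos\theta>L/2+1
\]
and the closed unit balls about the distinct points of $\{0,Lp_+,Lp_-\}$ are disjoint. Take a smooth density supported in the unit ball and maximal at $0$. Let $P$ be the equally weighted mixture of its translates to these points, and start at $x_1=Lp_+$.

On the above event, suppose that $x_1,\dots,x_{i-1}$ lie in the balls about $Lp_\pm$. By \eqref{avg} and \eqref{push}, one of $p=p_\pm$ satisfies
\[
\ip{z_i}p\ge\ip{z_i}{e_1}\cos\theta>L/2+1 .
\]
If $\|x_i\|\le1$, then $P(x_i+Lp)=P(x_i)$, while
\[
\|x_i+Lp-z_i\|^2-\|x_i-z_i\|^2=L^2-2L\ip{z_i-x_i}p<0 .
\]
This contradicts the minimality of $x_i$. So $x_i$ also lies in a ball about $Lp_\pm$, and induction completes the proof.
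\end{proof}

\begin{remark}
The second condition in \eqref{region} has no one-dimensional counterpart. In the construction, a step from either outer mode has a component towards the root, but it also has a sideways component. Averaging steps from the two modes cancels their $e_2$-components and leaves the centre far from the root.
\end{remark}

\begin{corollary}
For $q\ge2$, an admissible step size exists if and only if $M/m\le3+2\sqrt2$. In that case $s=4/(m+M)$ is admissible.
\end{corollary}

\begin{proof}
With $\alpha=\sqrt{2sm-1}$, condition \eqref{region} gives $M/m\le(1+(\alpha+2)^2)/(1+\alpha^2)$. The right-hand side has its maximum $3+2\sqrt2$ at $\alpha=\sqrt2-1$. Conversely, $M/m\le3+2\sqrt2$ and $s=4/(m+M)$ give $2sm-1\ge(\sqrt2-1)^2$ and $2sM-1\le(\sqrt2+1)^2$.
\end{proof}

We next ask which priors need no relation between $s$, $m$ and $M$.

\begin{definition}
The prior has \emph{normal or heavier tails} if, for some $J>0$, $V(x)\le J\|x\|^2$ for all $x\in S$ with $\|x\|\ge J$.
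\end{definition}

This includes all priors of bounded support. It also includes the priors of \cite{LMG25}, for which $S=\R^q$ and $V$ is quadratic or Lipschitz.

\begin{theorem}\label{convex}
Let $s,c>0$ be arbitrary.
\begin{enumerate}
\item[(i)] Let $P$ have normal or heavier tails and a convex support containing $\xt$. Suppose that, for some $m,M>0$ and all $x$,
\[
\ip{f(x)-\yt}{x-\xt}\ge m\|x-\xt\|^2,\qquad\|f(x)-\yt\|\le M\|x-\xt\|,
\]
as is the case for $f\in\cC(m,M)$. Then $x_i\to\xt$ a.s.
\item[(ii)] Let $P$ be any prior with nonconvex support. There are $0<m<M$ and $f\in\cC(m,M)$ with $P(\xt)>0$ such that, under noise of full range and from every start, $x_i$ converges to a point other than $\xt$ with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Below, $o(1)$ refers to $\lambda\to0$ and is uniform in the other variables. For $p\in S$ with $\|p\|\ge J$, we have $r(p,\lambda)\le\sqrt{2\lambda J}\|p\|$. Together with Lemma~\ref{loc}(a), this gives $r(p,\lambda)\le o(1)(1+\|p\|)$ on $S$.

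Let $x\in\cM(z,\lambda)$, and let $p$ be the projection of $z$ onto $S$. Since $S$ is convex and contains $0$, we have $\ip p{p-z}\le0$, $\|p\|\le\|z\|$ and $\|z-p\|\le\|z\|$. Convexity and Lemma~\ref{loc}(b) also give
\[
\|x-p\|^2\le\|x-z\|^2-\|p-z\|^2\le2\|z\|\,r(p,\lambda)+r(p,\lambda)^2\le o(1)(1+\|z\|)^2 .
\]
Let $\kappa=2sm/(1+sM)^2$ and
\[
\Psi(z)=\tfrac12\|z\|^2-\tfrac12\dist(z,S)^2+\tfrac\kappa2\|z\|^2,\qquad\nabla\Psi(z)=p+\kappa z .
\]
The first two terms of $\Psi$ are the Fenchel coupling used for dual averaging \cite{MZ}. Now
\begin{align*}
\ip p{T(x)-z}&=\ip p{p-z}-s\ip x{f(x)}+\ip{x-p}{p+sf(x)}\le-sm\|x\|^2+o(1)(1+\|z\|)^2,\\
\kappa\ip z{T(x)-z}&\le\tfrac\kappa2\bigl(\|T(x)\|^2-\|z\|^2\bigr)\le sm\|x\|^2-\tfrac\kappa2\|z\|^2 .
\end{align*}
The sum is at most $-\frac\kappa2\|z\|^2+o(1)(1+\|z\|)^2$, so Lemma~\ref{drift} applies.

(ii) Here $\yt=0$ and the root is still to be chosen. By the Bunt--Motzkin theorem \cite[Chapter 12]{Deutsch}, a closed subset of $\R^q$ in which every point of $\R^q$ has a unique nearest point is convex. So some $z^0$ has two nearest points $p\ne p'$ in $S$. For $z^*=(z^0+p)/2$ we have $\Pi(z^*)=\{p\}$, and $g=p-z^*$ satisfies $\ip g{p-p'}=\|p-p'\|^2/4>0$. Choose $\xt$ near $p'$ such that $P(\xt)>0$ and $h=p-\xt$ satisfies $\ip gh>0$. The matrix
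\[
A=\frac{gg^\top}{\ip gh}+I-\frac{hh^\top}{\|h\|^2}
\]
is symmetric positive definite, and $Ah=g$.

Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\delta<1$, put $\chi(x)=\chi_0(\delta\ln(2\|x-p\|/\|h\|))$, $\chi(p)=1$, and
\[
F(x)=\tfrac12\ip{A(x-\xt)}{x-\xt}+\tfrac12\chi(x)\ip{(I-A)(x-p)}{x-p}.
\]
We have $\|\nabla\chi\|\le C\delta/\|x-p\|$ and $\|\nabla^2\chi\|\le C\delta/\|x-p\|^2$. Hence $\nabla^2F=(1-\chi)A+\chi I+\mathcal O(\delta)$ uniformly. For small $\delta$, the function $f=\nabla F/s$ belongs to some $\cC(m,M)$, and $f(\xt)=0$. Near $p$ we have $\nabla F(x)=x-z^*$, so $T(x)=z^*$. By compactness, $\Pi(z)$ lies in this neighbourhood of $p$ when $z$ is close to $z^*$. Lemma~\ref{trap} shows that $x_i\to p$ with positive probability.
\end{proof}

In one dimension the tails are irrelevant. In two dimensions, the exponent $2$ in the tail condition cannot be replaced by any larger number.

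\begin{theorem}\label{tails}
Let $q=2$, $\gamma>2$ and $s,c>0$. For $x=(\xi_1,\xi_2)$, let
\[
P(x)\propto\exp\bigl(-\|x\|^2-|\xi_1^2-\xi_2^2|^{\gamma/2}\bigr).
\]
This prior is positive and continuously differentiable, and $V(x)\le2\|x\|^\gamma$ for $\|x\|\ge1$. There are $0<m<M$ and $f\in\cC(m,M)$ with $\xt=0$ such that $\|x_i\|\to\infty$ whenever $\|\varepsilon_i\|\le d$ for all $i$ and $x_1=Le_2$ with $L$ sufficiently large.
\end{theorem}

\begin{proof}
We first show that distant maximisers lie near the diagonals $|\xi_1|=|\xi_2|$. Let $\lambda\le c^2$ and $x\in\cM(z,\lambda)$. Put $z'=z/(1+2\lambda)$ and $\lambda'=\lambda/(1+2\lambda)$. Completing the square and comparing $x$ with the point of the diagonals nearest to $z'$ gives
\[
\|x-z'\|^2+2\lambda'|\xi_1^2-\xi_2^2|^{\gamma/2}\le\tfrac12\|z'\|^2 .
\]
For $z\neq0$, this implies $\|x\|\ge\|z'\|/4$ and $|\xi_1^2-\xi_2^2|\le(4\lambda'\|z'\|^{\gamma-2})^{-2/\gamma}\|z'\|^2$. Hence there is $\Lambda>0$, depending on $c$ and $\gamma$, such that $\lambda\|z\|^{\gamma-2}\ge\Lambda$ implies $|\xi_1^2-\xi_2^2|\le\|x\|^2/5$. In that case
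\begin{equation}\label{diag}
2|\xi_2|-|\xi_1|\ge\bigl(2\sqrt{2/5}-\sqrt{3/5}\bigr)\|x\|\ge\kappa\|z\|,\qquad\kappa=\frac1{10(1+2c^2)} .
\end{equation}

Choose $B>0$ with $(1+Ba)^{\gamma-2}(1-a)\ge1$ for $0\le a\le a_2=4/5$, and let $A=(B+2)/\kappa$. Take a smooth $h$ that vanishes on $(-\infty,0]$ and satisfies $0\le h'\le1$ and $h(t)\ge t-1$. With $n_\pm=(-1,\pm2)$, define
\[
sf(x)=x+A\sum_\pm h(\ip{n_\pm}x)\,n_\pm .
\]
Then $s\nabla f$ is symmetric with spectrum in $[1,1+10A]$, and
\[
\ip{T(x)}{e_1}=A\sum_\pm h(\ip{n_\pm}x)\ge A(2|\xi_2|-|\xi_1|-1).
\]
Let $t_i=\ip{z_i}{e_1}$. Since $t_2\ge A(2L-1)-sd$, the conditions
\[
t_i\ge A+sd,\qquad\lambda_it_i^{\gamma-2}\ge\Lambda
\]
hold at $i=2$ for large $L$. If they hold at $i$, then \eqref{rec} and \eqref{diag} give
\[
t_{i+1}\ge(1-a_i)t_i+a_i\bigl((B+2)t_i-A-sd\bigr)\ge(1+Ba_i)t_i .
\]
By the choice of $B$, they hold at $i+1$. Thus $t_i\to\infty$, and $\|x_i\|\ge t_i/(4+8c^2)\to\infty$.
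\end{proof}

\subsection{Convergence rate analysis}

Theorem~\ref{couple} does not apply when the prior vanishes at points arbitrarily close to the root. The following bound holds for all priors, including those with $\xt\notin S$.

\begin{theorem}\label{rate}
Let $q\ge1$ and $f\in\cC(m,M)$, and let both inequalities in \eqref{region} be strict. There is a constant $C$, depending only on $sm$ and $sM$, such that for every prior and all $i\ge2$,
\begin{equation}\label{bound}
E\|x_i-\xt\|^2\le C\left(\frac{s^2d^2}i+\frac{\|x_1-\xt\|^2}{i^3}+\min_u\Bigl\{\|u-\xt\|^2+\frac{c^2}{i^3}\ln\frac{\sup P}{P(u)}\Bigr\}\right).
\end{equation}
In particular, the mean squared error is $\mathcal O(1/i)$ whenever $P(\xt)>0$.
\end{theorem}

\begin{proof}
The function
\[
\Phi(z,\lambda)=\sup_{u:\,V(u)<\infty}\bigl(H(z,u)-\lambda V(u)\bigr)=\tfrac12\|z\|^2-\tfrac12r(z,\lambda)^2
\]
is jointly convex in $(z,\lambda)$, but it need not be differentiable. We therefore evaluate it at a smoothed copy of $z_i$ and use only convexity. This device is modelled on the multipliers of Zames and Falb \cite{ZF}.

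\emph{Step 1: constants.} For $w$ slightly below $1+\sqrt{2sm-1}$, both inequalities in \eqref{window} are strict. So $\|R(x)\|\le(1-\delta)w\|x\|$, where $w>0$ and $\delta\in(0,1)$ depend only on $sm$ and $sM$. Put $Q(v,x)=\|v\|^2+w^2\|x\|^2/4$ and $B=1+(2+w)^2$. From \eqref{key} and $\|T(x)\|\le(w+w^2/2)\|x\|$, we get for all $v,x$
\begin{equation}\label{quad}
\ip v{T(x)-v}+\tfrac12w^2H(v,x)\le-\delta Q(v,x),\qquad\|T(x)-v\|^2\le BQ(v,x).
\end{equation}
Let $K=2/\delta$ and $N=\lceil6B/\delta^2\rceil$. For $i\ge N$, we have $a_iB/\delta\le\delta/2$ and $Ka_i\le1$.

\emph{Step 2: splitting the centre.} Set $v_N=\zeta_N=z_N$ and, for $i\ge N$,
\[
v_{i+1}=v_i+Ka_i\bigl(T(x_i)-s\varepsilon_i-v_i\bigr),\qquad\zeta_{i+1}=(1-a_i)\zeta_i+a_iv_i,\qquad\mu_i=\frac K{K-1}\lambda_i .
\]
By \eqref{rec} and induction, $Kz_i=v_i+(K-1)\zeta_i$. It follows that
\[
(\zeta_{i+1},\mu_{i+1})=(1-Ka_i)(\zeta_i,\mu_i)+Ka_i(z_i,\lambda_i).
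\]
Write $\Phi_i=\Phi(\zeta_i,\mu_i)$. The supremum defining $\Phi(z_i,\lambda_i)$ is attained at $x_i$, so
\[
K\Phi(z_i,\lambda_i)=H(v_i,x_i)+(K-1)\bigl(H(\zeta_i,x_i)-\mu_iV(x_i)\bigr)\le H(v_i,x_i)+(K-1)\Phi_i .
\]
Convexity now gives
\begin{equation}\label{phi}
\Phi_{i+1}\le(1-a_i)\Phi_i+a_iH(v_i,x_i).
\end{equation}

\emph{Step 3: a Lyapunov function.} Let $\cL_i=\frac12w^2\Phi_i+\frac\delta4(\|v_i\|^2+\|\zeta_i\|^2)$ and $Q_i=Q(v_i,x_i)$. All these variables are integrable, by Lemma~\ref{loc}(b) and the linear growth of $T$. We have $\|\zeta_{i+1}\|^2\le(1-a_i)\|\zeta_i\|^2+a_i\|v_i\|^2$ and
\[
\tfrac\delta4E\bigl[\|v_{i+1}\|^2\mid\cF_i\bigr]\le\tfrac\delta4\|v_i\|^2+a_i\ip{v_i}{T(x_i)-v_i}+\frac{a_i^2}\delta(BQ_i+s^2d^2).
\]
Combining these with \eqref{quad} and \eqref{phi} yields
\[
E[\cL_{i+1}\mid\cF_i]\le(1-a_i)\cL_i+a_i\Bigl(\frac\delta2\|v_i\|^2-\delta Q_i+\frac{a_iB}\delta Q_i\Bigr)+\frac{a_i^2s^2d^2}\delta .
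\]
The expression in large parentheses is nonpositive. Multiply by $W_{i+1}$, use $W_{i+1}a_i^2\le3i$, and sum. Since $\cL_N\le C\|z_N\|^2$,
\begin{equation}\label{sum}
W_iE\cL_i\le C\bigl(E\|z_N\|^2+s^2d^2i^2\bigr)\qquad(i\ge N).
\end{equation}

\emph{Step 4: return to $x_i$.} Let $r_i=r(0,\lambda_i)$. As $\mu_i\le2\lambda_i$, we have $r(\zeta_i,\mu_i)\le\|\zeta_i\|+\sqrt2r_i$, so $\Phi_i\ge-\sqrt2r_i\|\zeta_i\|-r_i^2$. Young's inequality gives
\[
\cL_i\ge\tfrac\delta8\bigl(\|v_i\|^2+\|\zeta_i\|^2\bigr)-Cr_i^2\ge\tfrac\delta8\|z_i\|^2-Cr_i^2 .
\]
With Lemma~\ref{loc}(b), this shows $\|x_i\|^2\le(64/\delta)\cL_i+Cr_i^2$. For the initial steps $2\le i\le N$, the same lemma and \eqref{avg} give by induction
\[
E\|z_i\|^2+E\|x_i\|^2\le C\bigl(\|x_1\|^2+s^2d^2+r_2^2\bigr).
\]
Finally, for all $i\ge2$ we have $W_i\ge i^3/8$, and $r_2^2\le W_ir_i^2$ because $\lambda_2=W_i\lambda_i$. These bounds and \eqref{sum} give
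\[
E\|x_i\|^2\le C\bigl(s^2d^2/i+\|x_1\|^2/i^3+r_i^2\bigr)\qquad(i\ge2).
\]
Since $\lambda_i\le8c^2/i^3$, this is \eqref{bound}.
\end{proof}

\begin{remark}
The order $1/i$ is attained for a flat prior and linear $f$, where \eqref{ibrm} is a standard Robbins--Monro sequence. The last term in \eqref{bound} tends to $\dist(\xt,S)^2$. This is also a lower bound for the squared error, because $x_i\in S$.
\end{remark}

\section{Consequences for motor threshold estimation}\label{app}

\subsection{Background}

In \cite{LMG25}, the sequence is used to find the strength of transcranial magnetic stimulation that evokes a prescribed muscle response. One variant uses the logarithm of the response, and a binary variant uses only whether the response reaches the target. A stimulator has a bounded range, so a prior that respects this range vanishes outside it. The mean of the binary observation is bounded, so its derivative has no positive lower bound on $\R$. Each of these features violates a hypothesis of \cite[Theorem 3.4]{LMG25}.

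\subsection{Result and discussion}

Let the support of the prior be an interval containing the threshold, as for a truncated normal density or a histogram without empty interior bins. Suppose that the law of a response, given the past, depends only on the current strength $x$. For the binary variant, take $f(x)$ to be twice the probability of reaching the target, minus one. The observations are $\pm1$ with conditional mean $f(x_i)$, so Assumption~\ref{anoise} holds with $d=1$. If $f$ is continuous and nondecreasing and the threshold is its only zero, Theorem~\ref{one} gives a.s.\ convergence for all $s$ and $c$. The same argument covers the continuous variant with a saturating mean response and bounded variance.

If only a grid of strengths with spacing $\Delta$ is available, one may take $P$ uniform on the grid. For a threshold within its range, and under the hypotheses of Theorem~\ref{rate}, the mean squared error is $\mathcal O(1/i+\Delta^2)$.

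\section{Conclusion}\label{con}

The IBRM sequence needs neither a smooth nor a positive prior. In one dimension, its convergence is decided by the gaps in the support. In higher dimensions, condition \eqref{region} is necessary and sufficient for convergence under all priors whose support contains the root. In the interior of this region, the mean squared error has the classical order $1/i$ for every prior that is positive at the root. Convex support and normal or heavier tails remove the restriction on the step size. We have not decided the case of equality $|G|=2s|f(b_G)-\yt|$ in Theorem~\ref{one}, and for $q\ge2$ we have no exact criterion for a single given pair of prior and function.

\end{document}
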